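# Optimal Comparators for Satisficing Goals at Polynomial Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthesis from temporal and discounted-sum goals with a fractional discount factor $d$ can be carried out with an automaton that compares a discounted sum to a threshold, up to an additive error $\varepsilon$. The existing comparator has $O(\mu/((d-1)^2\varepsilon))$ states, where $\mu$ bounds the integer rewards. This work determines the minimum number of states, up to a factor depending only on $t$, for all $1<d\le 2$, all precisions $(d-1)^t\le\varepsilon\le 1$, and all thresholds of absolute value at most $\mu/(2(d-1))$.

The answer is a staircase. The existing bound is optimal, even among nondeterministic automata, when $\varepsilon$ is a constant or a fixed integer power of $d-1$. Between these powers, for fixed $\mu$, it is polynomially too large. For example, the $\Theta((d-1)^{-2})$ states that are necessary for constant error already suffice for error $(d-1)^{1/3}$.

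## 1 Introduction

A satisficing goal asks a reactive system to keep its discounted-sum reward above a threshold against every environment. When the discount factor $d$ is an integer, such a goal is recognized by a *comparator automaton*, and a product construction combines it with temporal goals (Bansal, Chaudhuri, and Vardi 2018; Bansal, Chatterjee, and Vardi 2021).

Long-horizon planning, however, needs $d$ close to 1. For $d=1+2^{-k}$, Bansal, Kavraki, Vardi, and Wells (2022) obtain a sound synthesis algorithm from an *approximate* comparator (see also Bansal 2020). It stores a rescaled partial sum, called the gap, and rounds it to a uniform grid after every step. It has $O(\mu/((d-1)^2\varepsilon))$ states. One factor $1/(d-1)$ pays for the range of the gap. The other pays for the possibility that rounding errors add up over the horizon. Their experiments slow down sharply as $d$ approaches 1, which raises the question of whether a better automaton could avoid the second factor.

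Earlier work does not settle this question. Gap rounding goes back to approximate determinization of discounted-sum automata (Boker and Henzinger 2014). The lower bound given there in terms of the discount factor is $2^{k-1}$, which is linear in the horizon. It is proved by distinguishing prefixes in pairs, and two prefixes whose sums are closer than the permitted error need not be distinguished. Recent work on categorizer automata constructs them for integer discount factors (Bertrand et al. 2026), and recent work on monitors counts registers rather than states (Cano et al. 2026).

This paper gives matching upper and lower bounds when $\varepsilon\le 1$ is at least a fixed power of $d-1$ and the threshold is at most $\mu/(2(d-1))$ in absolute value. The lower bound shows that at constant precision every automaton must pay the second factor. The upper bound shows that uniform rounding is nevertheless not optimal. It uses a comparator that rounds its gap only occasionally, and lets the fractional part of the gap decide when.

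The lower bound builds on an idea from undiscounted approximate counting. Ajtai et al. (2022) label each state by the extreme counts that reach it, and Wang (2024) shows that a shortage of labels forces errors to grow. Lemma 6 adapts this mechanism to discounted sums. We drive it with Prouhet–Thue–Morse words (see Allouche and Shallit 1999), whose orders of cancellation produce the steps of the staircase.

## 2 Preliminaries

### 2.1 Discounted Sums and Gaps

Let $1<d\le 2$ be real and let $\mu\ge1$ be an integer. Put
$$\delta=d-1,\qquad R=\mu/\delta,\qquad \Sigma=\{-\mu,\dots,\mu\}.$$
The *discounted sum* of $W=w_0w_1\cdots\in\Sigma^\omega$ is $\mathit{DS}(W)=\sum_i w_id^{-i}$. The *gap* of $U=u_0\cdots u_{n-1}$ is $\mathsf{gap}(U)=\sum_{i<n}u_id^{\,n-1-i}$. For a finite word $Y$,
$$\mathsf{gap}(UY)=d^{|Y|}\mathsf{gap}(U)+\mathsf{gap}(Y),\qquad \mathit{DS}(UW)=d^{1-n}\big(\mathsf{gap}(U)+\mathit{DS}(W)/d\big).\tag{1}$$
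We also use the standard fact
$$\{\mathit{DS}(W)/d: W\in\Sigma^\omega\}=[-R,R].\tag{2}$$
Indeed, if $|z|\le R$, then $|dz|\le R+\mu$. Since $R\ge1$, some $a\in\Sigma$ has $|dz-a|\le R$, and iterating this step expands $z$.

### 2.2 Automata

**Acceptance.** Automata are finite and may be nondeterministic. Acceptance of a run depends only on the set of states it visits infinitely often, as with Büchi and parity conditions. A *co-safety automaton* is deterministic and accepts by reaching an accepting sink. A finite word *reaches* a state if it labels a path from the initial state to that state.

**Comparators.** An *$\varepsilon$-comparator* for a threshold $v$ is an automaton over $\Sigma$ that accepts every $W$ with $\mathit{DS}(W)\ge v+\varepsilon$ and rejects every $W$ with $\mathit{DS}(W)<v$. The automaton of Bansal et al. (2022) with approximation factor $2^{-p}$ is a $d\,2^{-p}$-comparator.

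A subscript on $O$, $\Omega$ or $\Theta$ indicates a parameter on which the constant may depend.

## 3 Problem Formulation and Overview

**Problem (Smallest Approximate Comparator).** Given $d,\mu,\varepsilon$ and $v$, determine the least number of states of an $\varepsilon$-comparator.

Let $t\ge1$ be an integer with $\delta^t\le\varepsilon\le\delta^{t-1}$. This convention holds throughout. Define the *saving factor* $S$ by
$$\sigma=\max\Big\{1,\Big(\frac{\varepsilon}{\mu\delta^t}\Big)^{1/(t+1)}\Big\},\qquad S=\min\Big\{\sigma,\ \frac{\delta^{t-1}}{\varepsilon}\Big\}.$$

**Theorem 1.** *Let $1<d\le2$, $\delta^t\le\varepsilon\le\delta^{t-1}$ and $|v|\le R/2$. The least number of states of an $\varepsilon$-comparator is*
$$\Theta_t\Big(\frac{\mu}{\delta^2\,\varepsilon\,S}\Big).$$
*The lower bound holds for nondeterministic automata, and the upper bound is attained by a co-safety automaton.*

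Thus $S$ is the factor by which the existing bound can be improved. If $\sigma>1$, then $S^{t+2}\le\sigma^{t+1}\delta^{t-1}/\varepsilon=1/(\mu\delta)$. Hence $1\le S\le\delta^{-1/(t+2)}$ in all cases.

**Proof Overview.** Both bounds depend on how well a grid can approximate $T$ consecutive powers of $d$. When some grid fits them well, a comparator needs to round its gap only once in $T$ steps (Section 4). When a word of length about $T$ has a gap comparable to the grid spacing, an adversary can use that word to collect one rounding error in every $T$ steps (Section 5). The two values of $T$ agree up to constants. The Appendix contains the complete proofs.

## 4 Comparator Construction

This section proves the upper bound. Section 4.1 reduces the task to estimating the gap, and Section 4.2 constructs a small estimator.

### 4.1 Approximation of the Gap

An *estimator* is a deterministic transition system over $\Sigma$, possibly infinite, whose states carry real values. Its initial value is $x_0=-(v+\varepsilon/2)/d$. On input $W$ it passes through values $x_0,x_1,\dots$, and it stops if the value leaves $[-R,R]$. Its error in step $n$ is
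$$e_n=x_{n+1}-dx_n-w_n.$$
It is *accurate* if $\sum_n|e_n|d^{-n}\le\varepsilon/4$ on every run.

Merging the stopped states of an accurate estimator into two sinks gives an $\varepsilon$-comparator (Lemma 1). For example, rounding $dx_n+w_n$ to the nearest multiple of $\varepsilon\delta/4$ is accurate, because $\sum_n d^{-n}\le2/\delta$. This is essentially the existing construction, and it gives the required bound when $S<24$.

### 4.2 Comparator with Infrequent Rounding

Assume $S\ge24$ and put $T=\lfloor S/24\rfloor$. The construction has two ingredients.

**The grid.** Lemma 2 supplies a spacing $h=\Theta(\varepsilon\delta T)$ such that $d^{-1},\dots,d^{-3T}$ all lie very close to $h\mathbb Z$. Write $[x]$ for a nearest point of $h\mathbb Z$ to $x$. The pair $(i,y)$ represents the value $d^iy$. A weight $a$ is read by incrementing $i$ and adding $a[d^{-i-1}]$ to $y$. The larger error of rounding $d^iy$ is incurred only when $i$ is reset to 0.

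**The clock.** This grid is about $T$ times coarser than before, but storing $i$ multiplies the number of states by about $T$. To keep the saving, we permit resets only at a sparse set of values.

Weights are integers, so they have no immediate effect on the fractional part of a value $x$. Over $3T$ steps, that fractional part nearly follows a rotation by $\delta x$, whatever the input. Divide the line into cells by $r(x)=\lfloor T^2\delta x\rfloor$. Lemma 3 supplies sets $Z_r\subset\mathbb R/\mathbb Z$, of average size at most 2, such that the rotation from any point of cell $r$ passes near $Z_r$ at some time between $T$ and $3T$.

For $c\in\{1,2\}$, let $\mathcal M_c$ be the set of reals $x$ for which some integer $r$ satisfies
$$|r|\le\mu T^2,\qquad |r(x)-r|\le c,\qquad \operatorname{dist}(x\bmod 1,\,Z_r)\le 5c/T.$$

**The estimator.** The initial state is $(0,x_0)$. In state $(i,y)$, on weight $a$, compute $y'=y+a[d^{-i-1}]$.

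1. If $i+1\ge T$ and $d^{i+1}y'\in\mathcal M_1$, move to $(0,[d^{i+1}y'])$. This is a *reset*.
2. Otherwise, move to $(i+1,y')$.

**Theorem 2.** *Let $1<d\le2$ and $\delta^t\le\varepsilon\le\delta^{t-1}$. For every threshold there is a co-safety $\varepsilon$-comparator with $O(\mu/(\delta^2\varepsilon S))$ states. The constant is absolute.*

*Proof Sketch.* Resets are at least $T$ steps apart, which gives accuracy. They are also at most $3T$ steps apart. Between resets the fractional part of $y$ hardly moves, although that of $d^iy$ does. So after the first reset, $y$ stays in $\mathcal M_2$. This set contains only an $O(1/T)$ fraction of the relevant grid points, which cancels the cost of storing $i$. ∎

## 5 Lower Bound for Comparators

This section isolates a property shared by all comparators and shows that it requires many states.

Assume $\delta\le1/8$ and put $H=\lfloor1/(8\delta)\rfloor$. For a state $s$ reached by some word of length $n$, define its *label*
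$$g_n(s)=\min\{\mathsf{gap}(U): |U|=n,\ U\text{ reaches }s\}.$$

**Definition 1 (Loss).** An automaton has *loss at most $\rho$* if every word $U$ of length $n\le H$ reaches some state $s$ with $g_n(s)\ge\mathsf{gap}(U)-\rho$.

Every $\varepsilon$-comparator with $|v|\le R/2$ has loss at most $2\varepsilon$ (Lemma 5).

**Theorem 3.** *For each $t\ge1$ there is $\delta_t\in(0,1/8]$ with the following property. If $\delta\le\delta_t$ and $\delta^t\le\varepsilon\le\delta^{t-1}$, then every automaton with loss at most $2\varepsilon$ has $\Omega_t(\mu/(\delta^2\varepsilon S))$ states.*

*Proof Sketch.* Take a short word $X$ with a small positive gap $\gamma$. Suppose the automaton has far fewer than $R/\gamma$ states. Then some trajectory $z,dz,d^2z,\dots$ often has no label within distance $\gamma$ below it. Each time this happens, the adversary inserts $X$ in place of zeros. The true gap rises by $\gamma$, while the labels of all reached states stay at or below the trajectory. Repetition forces a large loss. Two choices of $X$ give the two terms in $S$. ∎

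## 6 Consequences for Synthesis and Determinization

### 6.1 Satisficing Goals

Call a deterministic parity automaton *adequate* if its product with every finite game with weights in $\Sigma$ has two properties:

- If the system wins the product, it can ensure $\mathit{DS}\ge v$ in the game.
- If the environment wins the product, it can ensure $\mathit{DS}<v+\varepsilon$ in the game.

This is the form of guarantee in Theorem 3 of Bansal et al. (2022).

**Corollary 1.** *Let $\delta\le\delta_t$, $\delta^t\le\varepsilon\le\delta^{t-1}$ and $|v|\le R/2$. The smallest adequate automaton has $\Theta_t(\mu/(\delta^2\varepsilon S))$ states.*

*Proof.* The comparator of Theorem 2 is adequate, since either player can simulate it while playing.

Conversely, every ultimately periodic word is the weight sequence of a finite game with a single play. So an adequate automaton meets the comparator conditions on these words. Every accepted word is a limit of accepted ultimately periodic words, and the same holds for rejected words. By continuity, accepted words have $\mathit{DS}\ge v$ and rejected words have $\mathit{DS}\le v+\varepsilon$. The automaton is therefore a $\frac32\varepsilon$-comparator, and Lemma 5 and Theorem 3 apply. ∎

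This concerns reductions that use one automaton for all games. It does not bound the running time of other synthesis methods.

### 6.2 Approximate Determinization

A nondeterministic discounted-sum automaton has weighted transitions and assigns to a word the least discounted sum of its runs. For $d=1+2^{-k}$, Boker and Henzinger (2014, Theorem 5.8) give a two-state, two-letter automaton whose deterministic $\frac18$-approximations need at least $2^{k-1}$ states. With four letters, the exponent doubles.

**Corollary 2.** *For $d=1+2^{-k}$, there is a two-state, four-letter discounted-sum automaton with weights in $\{-1,0,1\}$ such that every deterministic discounted-sum automaton, with any discount factor, that approximates it within $\frac18$ on all infinite words has $\Omega(4^k)$ states.*

*Proof.* The letters are $-1,0,1,\#$. The initial state loops on each number $a$ with weight $a$. On $\#$ it moves to either state with weight 0. The other state loops on every letter with weight 0. For $W\in\{-1,0,1\}^\omega$, the value of $\#W$ is $\min\{0,\mathit{DS}(W)\}/d$.

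We may assume that $k$ is large. Let $\mathcal D$ be a deterministic approximation. Suppose $\#U$ and $\#U'$ reach the same state of $\mathcal D$, where $U,U'\in\{-1,0,1\}^n$ and $n\le H$. Then $\mathcal D(\#UW)-\mathcal D(\#U'W)$ does not depend on $W$.

Both gaps have absolute value at most $(d^n-1)R<R$. For $W=1^\omega$ both true values are 0, so the difference above has absolute value at most $\frac14$. For $W=(-1)^\omega$ the true values differ by $d^{-n}(\mathsf{gap}(U)-\mathsf{gap}(U'))$. Hence the gaps differ by at most $d^n/2\le1$.

So $\mathcal D$, started after $\#$, has loss at most 1. Apply Theorem 3 with $t=\mu=\varepsilon=1$. ∎

## 7 Case Studies

We evaluate Theorem 1 in three regimes, with $v=0$ and $d\to1$.

**Constant precision.** The experiments of Bansal et al. (2022) fix the approximation factor at $\frac12$. For $\varepsilon=\frac12$ we have $S\le2$, so the optimum for $d=1+2^{-k}$ is $\Theta(\mu4^k)$. No comparator avoids the quadratic growth in the horizon.

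**Large rewards.** If $\mu\ge1/\delta$, then $S=1$. For every fixed $t$, the existing bound is optimal throughout $\delta^t\le\varepsilon\le1$.

**Fixed rewards.** Fix $\mu$ and let $\varepsilon=\delta^\alpha$ with $t-1\le\alpha\le t$. The existing bound is $O(\delta^{-(2+\alpha)})$. The optimum is $\Theta_{t,\mu}(\delta^{-F(\alpha)})$, where
$$F(\alpha)=\max\Big\{t+1,\ \frac{t+2}{t+1}(1+\alpha)\Big\}.$$

| Range of $\alpha$ | Optimal exponent $F(\alpha)$ |
|---|---|
| $[0,\,1/3]$ | $2$ |
| $[1/3,\,1]$ | $3(1+\alpha)/2$ |
| $[1,\,5/4]$ | $3$ |
| $[5/4,\,2]$ | $4(1+\alpha)/3$ |
| $[2,\,11/5]$ | $4$ |

The two exponents agree exactly when $\alpha$ is an integer. The largest saving is a factor of order $\delta^{-1/3}$, at $\alpha=1/3$.

## 8 Conclusion

For precisions between 1 and a fixed power of $d-1$, and thresholds with $|v|\le R/2$, this paper determines the size of approximate comparators in $\mu$, $d$ and $\varepsilon$ simultaneously. Accumulated rounding error is a cost that every automaton pays, but uniform rounding can overpay for it. The improvement is asymptotic, and no practical speed-up is claimed.

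The results do not determine the size when $d$ is fixed and $\varepsilon\to0$. There the arithmetic of $d$ matters. For the golden ratio, for instance, only finitely many gaps lie in $[-R,R]$ (see Frougny 1992), so the lower-bound constant must depend on $t$.

## References

Ajtai, M.; Braverman, V.; Jayram, T. S.; Silwal, S.; Sun, A.; Woodruff, D. P.; and Zhou, S. 2022. The White-Box Adversarial Data Stream Model. arXiv:2204.09136.

Allouche, J.-P.; and Shallit, J. 1999. The Ubiquitous Prouhet–Thue–Morse Sequence. In *Sequences and Their Applications*.

Bansal, S. 2020. *Automata-Based Quantitative Verification*. arXiv:2010.02055.

Bansal, S.; Chatterjee, K.; and Vardi, M. Y. 2021. On Satisficing in Quantitative Games. In *TACAS*.

Bansal, S.; Chaudhuri, S.; and Vardi, M. Y. 2018. Comparator Automata in Quantitative Verification. In *FoSSaCS*.

Bansal, S.; Kavraki, L.; Vardi, M. Y.; and Wells, A. 2022. Synthesis from Satisficing and Temporal Goals. In *AAAI*. arXiv:2205.10464.

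Bertrand, N.; Ghorpade, P.; Rajasekaran, S.; Rubin, S.; and Vardi, M. Y. 2026. Categorizer Automata for Discounted-Sum Payoffs. arXiv:2608.26763.

Boker, U.; and Henzinger, T. A. 2014. Exact and Approximate Determinization of Discounted-Sum Automata. *Logical Methods in Computer Science* 10(1).

Cano, F.; Henzinger, T. A.; Kueffner, K.; and Saraç, N. E. 2026. Monitoring Discounted Sum Properties. arXiv:2606.25979.

Frougny, C. 1992. Representations of Numbers and Finite Automata. *Mathematical Systems Theory* 25.

Ruzsa, I. Z. 1999. An Analog of Freiman's Theorem in Groups. *Astérisque* 258.

Wang, Y. 2024. Tight Streaming Lower Bounds for Deterministic Approximate Counting. arXiv:2406.12149.

## Appendix: Complete Proofs

### A.1 Estimators, Grids and Clocks

**Lemma 1.** *If an accurate estimator has $N$ reachable states with values in $[-R,R]$, then there is a co-safety $\varepsilon$-comparator with $N+2$ states.*

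*Proof.* Merge the states with value above $R$ into an accepting sink, and those with value below $-R$ into a rejecting sink. Unfolding the definition of $e_i$ and using (1) and (2) gives
$$\mathit{DS}(W)-v-\frac\varepsilon2=d^{1-n}(x_n+z_n)-\sum_{i<n}e_id^{-i}$$
for some $z_n\in[-R,R]$. If $x_n>R$, then $\mathit{DS}(W)>v+\varepsilon/4$. If $x_n<-R$, then $\mathit{DS}(W)<v+3\varepsilon/4$. If the estimator never stops, the word is rejected, and letting $n\to\infty$ gives $\mathit{DS}(W)\le v+3\varepsilon/4$. ∎

**Lemma 2.** *Let $0<h^*\le(\delta/d)^t$. There is $h\in[h^*/3,h^*]$ such that $1/h$ is an integer and*
$$\operatorname{dist}(d^{-i},h\mathbb Z)\le2(i\delta)^{t+1}\quad\text{for all integers } i\ge1.$$

*Proof.* Put $\beta=\delta/d$, so that $d^{-1}=1-\beta$. Define integers
$$n_t=\lceil\beta^t/h^*\rceil,\qquad n_{j-1}=\lceil n_j/\beta\rceil\quad(j=t,\dots,1),$$
and let $h=1/n_0$. Since $0\le\beta n_{j-1}-n_j<\beta$, we have
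$$0\le\beta^jn_0-n_j\le\beta+\beta^2+\cdots=\delta\qquad(0\le j\le t).$$
The case $j=t$ gives
$$\beta^t/h^*\le\beta^t/h\le\beta^t/h^*+2\le3\beta^t/h^*,$$
so $h$ is in the stated range.

Moreover, $1\in h\mathbb Z$, and each $\beta^j$ with $1\le j\le t$ is within $h\delta\le\delta^{t+1}$ of $h\mathbb Z$. By Taylor's theorem, $(1-\beta)^i$ differs from $\sum_{j\le t}\binom ij(-\beta)^j$ by at most $\binom i{t+1}\beta^{t+1}$. Therefore
$$\operatorname{dist}(d^{-i},h\mathbb Z)\le\delta^{t+1}\sum_{j=1}^{t+1}\binom ij\le(i\delta)^{t+1}\sum_{j\ge1}\frac1{j!}\le2(i\delta)^{t+1}.\qquad∎$$

The next proof uses the covering argument of Ruzsa (1999).

**Lemma 3.** *For every integer $T\ge1$ there are finite sets $Z_r\subset\mathbb R/\mathbb Z$, for $r\in\mathbb Z$, such that:*

1. *$Z_{r+T^2}=Z_r$ and $\sum_{r=0}^{T^2-1}|Z_r|\le2T^2$.*
2. *For all reals $z,\theta$, there is an integer $i\in[T,3T]$ such that $z+i\theta$ is within $4/T$ of $Z_{\lfloor T^2\theta\rfloor}$ modulo 1.*

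*Proof.* Let $\lambda$ be Lebesgue measure on the circle. Consider the $T$ arcs $i\theta+[0,1/T)$ for $0\le i<T$. Let $B_\theta$ be their union, let $f_\theta$ be the sum of their indicator functions, and put $E(\theta)=\int f_\theta^2\,d\lambda$. Since $\int f_\theta\,d\lambda=1$, Cauchy–Schwarz gives $1/\lambda(B_\theta)\le E(\theta)$.

For uniform $\theta\in[0,1)$, two arcs with different indices have expected overlap $1/T^2$. Hence
$$\int_0^1E(\theta)\,d\theta=1+\frac{T(T-1)}{T^2}\le2.$$
For $0\le r<T^2$, choose $\theta_r\in[r/T^2,(r+1)/T^2)$ at which $E$ is at most its average on that interval. Then $\sum_rE(\theta_r)\le2T^2$.

Let $Z_r$ be a maximal set such that the translates $z'+B_{\theta_r}$, for $z'\in Z_r$, are pairwise disjoint. Then $|Z_r|\le1/\lambda(B_{\theta_r})\le E(\theta_r)$. Extending periodically proves the first claim.

For the second claim, we may assume $\theta\in[0,1)$. Put $r=\lfloor T^2\theta\rfloor$. By maximality, $z+2T\theta_r+B_{\theta_r}$ meets $z'+B_{\theta_r}$ for some $z'\in Z_r$. Thus $z+i\theta_r$ is within $1/T$ of $z'$ for some $i$ with $|i-2T|<T$. Replacing $\theta_r$ by $\theta$ moves this point by at most $3T/T^2=3/T$. ∎

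### A.2 Proof of Theorem 2

Section 4.1 handles $S<24$. Assume $S\ge24$, so that $T=\lfloor S/24\rfloor\ge S/48$. The definition of $S$ gives
$$\mu(24T)^{t+1}\delta^t\le\varepsilon,\qquad 24T\varepsilon\le\delta^{t-1}.\tag{3}$$
Multiplying these yields $\mu(24T)^{t+2}\delta\le1$. In particular,
$$\mu(24T)^3\delta\le1,\qquad d^{3T}\le2,\qquad d^t\le2.\tag{4}$$

Put $h^*=\varepsilon\delta T/8$. By (3) and (4), $h^*\le\delta^t/192\le(\delta/d)^t$. Take $h$ from Lemma 2 and the sets $Z_r$ from Lemma 3, and form the estimator of Section 4.2. Note that $h\le\delta\le1/T$, and that each cell has length
$$\Lambda=1/(\delta T^2)\ge24^3\mu T.$$

A *phase* runs from a state $(0,y_0)$ with $|y_0|\le R$ until the next reset, or until the estimator stops. Let $y_i$ be the number $y'$ computed at its $i$-th step, and let $A_i\in\mathbb Z$ be the sum of its first $i$ weights.

**Lemma 4.** *A phase has at most $3T$ steps. At each of them, $|y_i-y_0-A_i|\le1/T$ and $|y_i-y_0|\le7\mu T$.*

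*Proof.* Consider a step $i\le3T$. Since $1\in h\mathbb Z$,
$$\big|[d^{-l}]-1\big|\le2(1-d^{-l})\le2l\delta.$$
So $\zeta_i=y_i-y_0-A_i$ satisfies $|\zeta_i|\le2\mu\delta i^2\le1/T$, by (4). Next,
$$d^iy_i-(y_0+i\delta y_0+A_i)=(d^i-1-i\delta)y_0+(d^i-1)A_i+d^i\zeta_i.$$
We have $0\le d^i-1-i\delta\le(i\delta)^2$ and $d^i-1\le2i\delta$. The three terms on the right are therefore at most $\mu\delta i^2$, $2\mu\delta i^2$ and $4\mu\delta i^2$ in absolute value. Hence
$$\big|d^iy_i-(y_0+i\delta y_0+A_i)\big|\le63\mu\delta T^2\le1/T.\tag{5}$$
Both $|A_i|$ and $|i\delta y_0|$ are at most $3\mu T$. So $y_i$ and $d^iy_i$ are within $7\mu T$ of $y_0$, and in particular $|r(d^iy_i)-r(y_0)|\le1$.

Apply Lemma 3 with $z=y_0$ and $\theta=\delta y_0$ to obtain an index $i\in[T,3T]$. If the phase reaches step $i$, then (5) places $d^iy_i$ within $5/T$ of $Z_{r(y_0)}$ modulo 1. Also $|r(y_0)|\le\mu T^2$. Thus $d^iy_i\in\mathcal M_1$, and a reset occurs. ∎

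**Accuracy.** Before any reset is applied, the $i$-th step of a phase on weight $a$ has error $ad^i([d^{-i}]-d^{-i})$. By Lemmas 2 and 4, its absolute value is at most $4\mu(3T\delta)^{t+1}$. By (3), the discounted total of these errors is at most
$$8\mu(3T)^{t+1}\delta^t\le8^{-t}\varepsilon\le\varepsilon/8.$$
A reset adds an error of at most $h/2$, and the $m$-th reset occurs at a step with index at least $mT-1$. The discounted total from resets is at most
$$\frac h2\cdot\frac d{d^T-1}\le\frac h{T\delta}\le\frac\varepsilon8.$$
So the estimator is accurate.

**Size.** By Lemma 4, every reachable state $(i,y)$ has $i<3T$. In the first phase, $y\in x_0+h\mathbb Z$ and $|y-x_0|\le7\mu T$. This gives $O(\mu T^2/h)$ states, which is $O(\mu/(\delta h))$ by (4).

Every later phase starts at $y_0=[x]$ for some $x\in\mathcal M_1$. Throughout that phase, $y\in h\mathbb Z$. By Lemma 4, $|y-x|\le7\mu T+h\le\Lambda$, and $y-x$ is within $2/T$ of an integer. Hence $y\in\mathcal M_2$.

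To count $\mathcal M_2\cap h\mathbb Z$, fix $r$ and a point of $Z_r$. The corresponding part of $\mathcal M_2$ lies in five consecutive cells. It is covered by $O(\Lambda)$ intervals of length $20/T$, each containing $O(1/(Th))$ grid points. Lemma 3 gives $\sum_{|r|\le\mu T^2}|Z_r|=O(\mu T^2)$. Therefore
$$|\mathcal M_2\cap h\mathbb Z|=O\Big(\frac{\mu T^2\Lambda}{Th}\Big)=O\Big(\frac{\mu}{\delta Th}\Big).$$
Multiplying by the $3T$ choices of $i$ gives $O(\mu/(\delta h))$ states. Since $h\ge\varepsilon\delta T/24$ and $T\ge S/48$, Lemma 1 completes the proof. ∎

### A.3 Accumulation of Loss

In this subsection and the next, $\delta\le1/8$. Then
$$H\ge\frac1{16\delta},\qquad d^H\le e^{1/8}<1.14,\qquad m\delta\le d^m-1\le2m\delta\quad(0\le m\le H).\tag{6}$$

**Lemma 5.** *Let $\varepsilon\le1$ and $|v|\le R/2$. Every $\frac32\varepsilon$-comparator, and hence every $\varepsilon$-comparator, has loss at most $2\varepsilon$.*

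*Proof.* Let $|U|=n\le H$. Since $R\ge8$ and $|\mathsf{gap}(U)|\le(d^n-1)R$,
$$\big|d^{n-1}(v+\tfrac32\varepsilon)-\mathsf{gap}(U)\big|\le1.14\big(\tfrac12+\tfrac3{16}\big)R+0.14R<R.$$
By (1) and (2), some $W$ has $\mathit{DS}(UW)=v+\frac32\varepsilon$. Let $s$ be the state after $U$ on an accepting run of $UW$.

If another word $U'$ of length $n$ reaches $s$, then $U'W$ is accepted too, so $\mathit{DS}(U'W)\ge v$. By (1), $\mathsf{gap}(U)-\mathsf{gap}(U')\le\frac32\varepsilon d^{n-1}\le2\varepsilon$. ∎

**Lemma 6.** *Let an $N$-state automaton have loss at most $\rho$. Let $X$ be a word of length $L$ and gap $\gamma>0$, put $B=\lfloor H/(2L)\rfloor$, and suppose $\gamma B>2\rho$. If $M$ words of a common length $n\le H/2$ have gaps pairwise at least $\gamma$ apart, then $N>M/2$.*

*Proof.* Suppose $N\le M/2$. For each of the $M$ words $U$, put $z_i(U)=d^{iL}\mathsf{gap}(U)$. Call an index $0\le i<B$ *vacant* for $U$ if no label $g_{n+iL}(s)$ lies in $(z_i(U)-\gamma,\,z_i(U)]$.

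For fixed $i$, these $M$ intervals are disjoint and there are at most $N$ labels. So $i$ is vacant for at least half of the words. By averaging, some $U$ has at least $B/2$ vacant indices. Fix it and write $z_i=z_i(U)$.

Put $U_0=U$ and $U_{i+1}=U_iY_i$, where $Y_i=X$ if $i$ is vacant and $Y_i=0^L$ otherwise. We claim that every state $s$ reached by $U_i$ satisfies $g_{n+iL}(s)\le z_i$.

*Base Case.* For $i=0$, this follows from the definition of the label.

*Induction Step.* A path for $U_{i+1}$ to a state $s'$ passes through a state $s$ reached by $U_i$. Appending $Y_i$ to a word that attains the label of $s$ shows that
$$g_{n+(i+1)L}(s')\le d^Lg_{n+iL}(s)+\mathsf{gap}(Y_i).$$
If $i$ is not vacant, the right side is at most $d^Lz_i=z_{i+1}$. If $i$ is vacant, the hypothesis improves to $g_{n+iL}(s)\le z_i-\gamma$. The right side is then at most $d^L(z_i-\gamma)+\gamma\le z_{i+1}$. This proves the claim.

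Finally, $|U_B|\le H$, and (1) gives $\mathsf{gap}(U_B)\ge z_B+\gamma B/2>z_B+\rho$. Together with the claim for $i=B$, this contradicts the bound on the loss. ∎

### A.4 Proof of Theorem 3

We first construct the word $X$ and the separated family that Lemma 6 requires.

**Lemma 7.** *Let $j\ge0$, $T\ge1$ and $1\le b\le\mu$ be integers with $2^jT\le H$. There is a word $X(j,T,b)$ of length $2^jT$ whose gap is*
$$b\,(1+d+\dots+d^{T-1})\prod_{i<j}\big(d^{2^iT}-1\big).$$
*This gap is at least $bT^{j+1}\delta^j$ and is $O_j(bT^{j+1}\delta^j)$.*

*Proof.* Expand the expression as a polynomial in $d$. Every exponent below $2^jT$ arises exactly once, with coefficient $\pm b$. These coefficients, in decreasing order of exponent, form the word. It is a Prouhet–Thue–Morse word with each letter repeated $T$ times. The estimates follow from (6). ∎

**Lemma 8.** *Let $\delta$ be sufficiently small in terms of $t$, and let $\gamma\ge\delta^{t+1}$. There are $\Omega_t(\mu/(\delta\gamma))$ words of a common length at most $H/2$ whose gaps are pairwise at least $\gamma$ apart.*

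*Proof.* Put
$$m=\Big\lfloor \frac{H}{2^{t+2}(t+2)}\Big\rfloor,\qquad \ell=2^{t+1}m.$$
For small $\delta$, we have $m\ge1$ and $m=\Omega_t(1/\delta)$.

For $0\le j\le t+1$, let $\tau_j$ be the gap of $X(j,1,1)$. Then $\tau_0=1$ and $\tau_j\ge\delta^j$. For $j\le t$, (6) gives
$$m\,\tau_{j+1}/\tau_j=m(d^{2^j}-1)\le\ell\delta\le1/8.\tag{7}$$

For integers $0\le c_0\le\mu m$ and $0\le c_1,\dots,c_{t+1}\le m$, form a word from $t+2$ blocks, each padded with zeros to length $\ell$:

- Block 0 consists of $\lfloor c_0/\mu\rfloor$ letters $\mu$, followed by the letter $c_0\bmod\mu$.
- Block $j\ge1$ consists of $c_j$ copies of $X(j,1,1)$.

The total length is $(t+2)\ell\le H/2$. The gap is a sum of contributions from the blocks. By (6), increasing $c_j$ by one increases its contribution by an amount in $[\tau_j,2\tau_j]$. If two tuples first differ at index $j$, then (7) shows that their gaps differ by at least
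$$\tau_j-2m\sum_{j'>j}\tau_{j'}\ge\tau_j\Big(1-\frac27\Big)\ge\frac{\delta^{t+1}}2.$$
There are at least $\mu m^{t+2}$ tuples. Sort the words by gap and keep every $\lceil2\gamma/\delta^{t+1}\rceil$-th word, starting with the first. At least
$$\frac{\mu m^{t+2}\delta^{t+1}}{3\gamma}=\Omega_t\Big(\frac{\mu}{\delta\gamma}\Big)$$
words remain. ∎

*Proof of Theorem 3.* Let the automaton have $N$ states, and put $K=2^{t+10}$. Suppose that $1\le j\le t+1$, $T\ge1$ and $1\le b\le\mu$ are integers satisfying
$$2^jT\le H/2,\qquad bT^j\delta^{j-1}\ge K\varepsilon.\tag{8}$$
Let $X=X(j,T,b)$, with length $L=2^jT$ and gap $\gamma\ge\delta^{t+1}$. Then
$$B=\Big\lfloor\frac H{2L}\Big\rfloor\ge\frac H{4L}\ge\frac1{64L\delta},\qquad\text{so}\qquad \gamma B\ge\frac{bT^j\delta^{j-1}}{2^{t+7}}\ge8\varepsilon.$$
Lemma 6 applies with $\rho=2\varepsilon$ and the family from Lemma 8. With the upper estimate in Lemma 7, it gives
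$$N=\Omega_t\Big(\frac{\mu}{bT^{j+1}\delta^{j+1}}\Big).\tag{9}$$

*First choice.* Take $j=t$, $T=K$ and $b=1$. Since $\varepsilon\le\delta^{t-1}$, conditions (8) hold for small $\delta$. Thus $N=\Omega_t(\mu/\delta^{t+1})$.

*Second choice.* Take
$$j=t+1,\qquad T=K\lceil\sigma\rceil,\qquad b=\min\{\mu,\lceil\varepsilon/\delta^t\rceil\}.$$
If $\varepsilon/\delta^t\le\mu$, then $\sigma=1$ and $b=\lceil\varepsilon/\delta^t\rceil$. Otherwise, $b=\mu$ and $\sigma^{t+1}=\varepsilon/(\mu\delta^t)$. In both cases,
$$\varepsilon\le b\sigma^{t+1}\delta^t\le2\varepsilon.$$
This gives the second condition in (8). The first holds once $\delta$ is small in terms of $t$, because $\sigma\le\delta^{-1/2}$. Now (9) gives $N=\Omega_t(\mu/(\delta^2\varepsilon\sigma))$.

The theorem follows from
$$\max\Big\{\frac\mu{\delta^{t+1}},\ \frac\mu{\delta^2\varepsilon\sigma}\Big\}=\frac\mu{\delta^2\varepsilon S}.\qquad∎$$

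### A.5 Proof of Theorem 1

Theorem 2 gives the upper bound. For $\delta\le\delta_t$, Lemma 5 and Theorem 3 give the lower bound.

For $\delta>\delta_t$, we have $\mu/(\delta^2\varepsilon S)\le\mu\,\delta_t^{-t-2}$. It therefore suffices to show that at least $\mu/4$ states are needed. This is trivial for $\mu=1$, so let $\mu\ge2$.

For each even $a\in[0,\mu/2]$, we have $|v+\varepsilon-a|\le R/2+\mu/2\le R$. By (2), some $W_a$ has $\mathit{DS}(aW_a)=v+\varepsilon$. Let $s_a$ be the state after the first letter on an accepting run of $aW_a$. If $s_{a'}=s_a$ for some $a'<a$, then $a'W_a$ is accepted, although its discounted sum is at most $v+\varepsilon-2<v$. So the states $s_a$ are distinct, and there are more than $\mu/4$ of them. ∎
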